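# Exact Local Conditions for Voltage Uniqueness in All DC Microgrids Built from Given Load Models

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

## Abstract

In a voltage-controlled DC microgrid (DCmG), the generators can be relied on to deliver their scheduled powers only if their voltages determine those of the loads. Nahata, La Bella, Scattolini and Ferrari-Trecate ensure this for every topology by requiring the constant-impedance part of each ZIP load to dominate its constant-power part. We replace this sufficient condition with necessary and sufficient ones. Consider a catalogue of continuously differentiable load curves with open voltage ranges, where each model may be used any number of times. We prove that every network built from it has at most one power-flow solution in these ranges if and only if one positive concave function makes all the curves nondecreasing upon division, on the range of voltages that can occur. For ZIP loads, we reduce the test to inequalities in a single scalar and also exclude second solutions above the upper voltage limits. This reduction assumes nonnegative load conductances, limits surrounding a common nominal voltage, and no bus combining constant-current injection with constant-power demand. With ±10% limits and no injecting load nodes, consumers need no restriction at all. When constant-power PV units are added, the exact bound on constant-power demand is at least 5.5 times the earlier one. Finally, if each load of a given list is used exactly once, deciding uniqueness for all networks is coNP-hard.

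## 1 Introduction

DC microgrids (DCmGs) interconnect Distributed Generation Units (DGUs) and loads through resistive lines. In islanded operation they are usually run by a hierarchy of controllers. An energy management system schedules the DGU powers, a secondary layer converts the schedule into voltage references by solving the power-flow equations, and primary regulators hold the DGU terminals at these references [1].

No controller acts on the load voltages. If the equations have a second solution for the same references, the network may settle there and miss the schedule. Since the topology changes during operation, one would like to exclude this using load data alone. For ZIP (constant impedance, current and power) loads, Nahata, La Bella, Scattolini and Ferrari-Trecate [1, Theorem 4.1] proved that a solution within the voltage limits is the only one above the lower limits, provided that

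$$\bar P_i<(V_i^{\min})^2\,Y_i\qquad\text{for every load } i. \tag{1}$$

Here $\bar P_i$ is the constant-power demand and $Y_i$ the load conductance. Condition (1) makes every load current increasing in the voltage. It therefore rejects all loads dominated by regulated converters.

Other uniqueness results need network data. The conditions in [2, 3] involve the admittance matrix, and the test in [4] is a polynomial program built from the line conductances. Matveev et al. [5] show that, generically, a solvable system has a stable solution dominating all others. For constant-power loads of either sign, Jeeninga, De Persis and van der Schaft [6, 7] characterize feasibility and prove that the long-term semi-stable solution is unique and is the highest one. These results leave open whether another solution lies within the voltage limits, and recent work applies them by computing an eigenvalue of the network Jacobian [8]. The design rules of Belk et al. [9] hold for all topologies, but assume bounds on the total line resistance and total demand. Decentralized criteria that go beyond (1) exist for the local stability of a given equilibrium [10], which is a different question.

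### 1.1 Main Contributions

We determine exactly which sets of load models guarantee uniqueness for all topologies, line conductances and numbers of loads.

- *General load curves.* For $C^1$ curves on open voltage ranges, Theorem 3.1 shows that uniqueness in all networks is equivalent to an explicit inequality between pairs of operating points. It is also equivalent to the existence of a positive concave function $h$ such that $f/h$ is nondecreasing for every load curve $f$. Condition (1) falls under $h\equiv1$.

- *ZIP loads.* Under Assumption 4.1 on signs and limits, Theorem 4.1 shows that the conclusion of [1, Theorem 4.1] holds in all networks if and only if some $\theta\in[0,1/V_G^{\max}]$ satisfies
$$(1-2\theta v)\bar P_i\le v^2(Y_i+\theta\bar I_i)\qquad\text{for all } i \text{ and all } v\in[V_i^{\min},V_i^{\max}].$$
Here $\bar I_i$ is the constant-current demand and $V_G^{\max}$ the upper DGU limit. Condition (1) is the strict form of the case $\theta=0$. For consumers and PV units, Corollary 4.1 gives the best $\theta$ in closed form.

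- *Fixed lists of loads.* Necessity in these theorems allows a model to be repeated. Proposition 4.1 shows that, without repetition, the exact question is coNP-hard.

For affine $h$, monotonicity of $f/h$ is a network version of the sublinearity condition of Krasnosel'skii [11] and Brezis and Oswald [12]. Our comparison arguments use the classical device of lowering a supersolution until it touches. To our knowledge, the characterization by a common concave function, its necessity and the resulting exact ZIP bounds are new.

Section 2 describes the model. Sections 3 and 4 treat general and ZIP loads, Section 5 gives numerical examples, and Section 6 concludes.

### 1.2 Preliminaries and notation

*Vectors and matrices:* Vector inequalities hold entrywise, and $[x]$ is the diagonal matrix with diagonal $x$. We write $A\succ0$ for positive definiteness. A positive definite symmetric matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

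*Functions:* The right derivative of a concave function $h$ is $h'_+$. We set $1/0=+\infty$.

## 2 DC microgrid structure and power-flow equations

*Network:* A DCmG is a finite connected graph whose nodes are split into a nonempty set $\mathcal G$ of DGUs and a set $\mathcal L$ of loads. Each line has conductance $g_{ij}=g_{ji}>0$, and $g_{ij}=0$ where there is no line. The block of the weighted Laplacian indexed by the loads is $Y_{LL}\succ0$.

*Power flow:* Load $i$ absorbs the current $f_i(V_i)$, which may be negative. Given the DGU voltages $V_G$, a *solution* is a positive vector $V=(V_G,V_L)$ such that

$$F_i(V):=f_i(V_i)+\sum_j g_{ij}(V_i-V_j)=0,\qquad i\in\mathcal L. \tag{2}$$

Solutions are always compared at the same $V_G$. The DGU powers, including filter losses, are functions of $V$, so uniqueness of $V$ gives uniqueness of the powers. The Jacobian of (2) with respect to $V_L$ is $\mathcal J(V)=Y_{LL}+[(f_i'(V_i))_{i\in\mathcal L}]$.

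*Load model:* A ZIP load has

$$f(v)=Yv+\bar I+\bar P/v. \tag{3}$$

It is a *consumer* if $Y,\bar I,\bar P\ge0$. A PV unit under Maximum Power Point Tracking (an *MPPT unit*) is a load node with $Y=\bar I=0$ and $\bar P<0$, as in [1].

**Lemma 2.1 (Basic facts).** *Let $V$ and $W$ be solutions.*

*(a) The largest entry of $V$ is attained at a DGU or at a load with $f_i(V_i)<0$. The smallest is attained at a DGU or at a load with $f_i(V_i)>0$.*

*(b) If $\Lambda$ is affine with slope $\alpha$ and $\Lambda(V_i)=W_i$ at a load $i$, then*

$$f_i(W_i)-\alpha f_i(V_i)=\sum_j g_{ij}\big(W_j-\Lambda(V_j)\big). \tag{4}$$

*(c) Let $h_j>0$ for all nodes, let $y$ vanish on $\mathcal G$, and put $x_i=h_iy_i$ for $i\in\mathcal L$. With $k_i=f_i'(V_i)h_i+\sum_jg_{ij}(h_i-h_j)$,*

$$x^T\mathcal J(V)x=\sum_{\{i,j\}}g_{ij}h_ih_j(y_i-y_j)^2+\sum_{i\in\mathcal L}h_ik_iy_i^2. \tag{5}$$

*Proof.* If no DGU attains the maximum, connectivity gives a maximizing load with a strictly lower neighbor. There, (2) gives $f_i(V_i)<0$. The minimum is treated likewise. Identity (4) is $F_i(W)-\alpha F_i(V)=0$. Identity (5) is the standard discrete Picone identity, obtained by summing

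$$(h_iy_i-h_jy_j)^2=h_ih_j(y_i-y_j)^2+(h_i-h_j)(h_iy_i^2-h_jy_j^2)$$

over the lines with weights $g_{ij}$. ∎

## 3 Voltage uniqueness for general load curves

A *load model* is a pair $(f,D)$, where $D\subseteq(0,\infty)$ is an open interval, possibly unbounded, and $f\in C^1(D)$. A *catalogue* $\mathcal C$ is any set of load models, together with a nonempty open interval $D_0\subseteq(0,\infty)$ of DGU voltages. A DCmG is *built from* $\mathcal C$ if every load node carries a model $(f_i,D_i)$ of $\mathcal C$, with repetitions allowed. A solution is *admissible* if $V_i\in D_i$ at every load and $V_j\in D_0$ at every DGU.

We record each operating point by its voltage and its relative slope.

- A *sink* is a pair $(u,\sigma)$ with $u\in D$, $f(u)>0$ and $\sigma=f'(u)/f(u)$, for some model $(f,D)$.
- A *source* is a pair $(v,\tau)$ with $v\in D$, $f(v)<0$ and $\tau=f'(v)/|f(v)|$, for some model $(f,D)$.
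- For $v\in D_0$, the pair $(v,+\infty)$ is both a sink and a source.

Let $\underline\omega$ be the infimum of the sink voltages, $\overline\omega$ the supremum of the source voltages, and $\Omega=(\underline\omega,\overline\omega)\supseteq D_0$. The sets of sink voltages and of source voltages are open. Hence, by Lemma 2.1(a), all entries of an admissible solution lie in $\Omega$.

**Theorem 3.1 (Characterization of uniqueness).** *For a catalogue $\mathcal C$, the following are equivalent.*

*(i) Every DCmG built from $\mathcal C$ has at most one admissible solution for each $V_G$.*

*(ii) In every DCmG built from $\mathcal C$, $\mathcal J(V)\succ0$ at every admissible solution.*

*(iii) Every sink $(u,\sigma)$ and source $(v,\tau)$ with $d=v-u>0$ satisfy*

$$1+d\sigma>0,\qquad 1+d\tau>0,\qquad (1+d\sigma)(1+d\tau)\ge1. \tag{6}$$

*(iv) There is a concave function $h:\Omega\to(0,\infty)$ such that $f/h$ is nondecreasing on $D\cap\Omega$ for every model $(f,D)$.*

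*If these statements fail, then (i) fails in a DCmG with one DGU and at most two different load models.*

*Proof.* **(iii) implies (iv).** To a sink $(u,\sigma)$ attach the affine function $\ell(y)=1+(y-u)\sigma$, or $\ell(y)=y-u$ if $\sigma=+\infty$. For every source $(v,\tau)$ with $v>u$, (6) gives

$$\ell(v)>0,\qquad \ell'/\ell(v)\ge-\tau. \tag{7}$$

In particular, $\ell>0$ on $(u,\overline\omega)$. For $x\in\Omega$, define

$$q(x)=\inf\{\ell'/\ell(x):\ \ell\text{ is attached to a sink with }u<x\}.$$

This set is nonempty because $x>\underline\omega$.

Take $x<y<y_1$ in $\Omega$, and let $r=\ell'/\ell(x)$ belong to this set. From $\ell(y_1)>0$ we get $r>-1/(y_1-x)$. Thus $q(x)$ is finite and $1+(y-x)q(x)>0$. Moreover, $\ell'/\ell(y)=r/(1+(y-x)r)$. Letting $r$ tend to $q(x)$ gives the first of the inequalities

$$q(y)\le\frac{q(x)}{1+(y-x)q(x)},\qquad q(x)\ge\frac{q(y)}{1-(y-x)q(y)}. \tag{8}$$

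The first implies $1-(y-x)q(y)>0$, and then rearranges into the second. It also shows that $q$ is nonincreasing.

Fix $x_0\in\Omega$ and put $h(x)=\exp\int_{x_0}^xq$. Integrating the first inequality of (8) in $y$ and the second in $x$ yields

$$h(y)\le h(x)\big(1+(y-x)q(x)\big),\qquad h(x)\le h(y)\big(1+(x-y)q(y)\big).$$

So $h$ has an upper supporting line at every point, and is concave.

Now fix a model $(f,D)$ and $x\in D\cap\Omega$. If $f(x)>0$, the sinks of this model with $u\uparrow x$ give $q(x)\le f'(x)/f(x)$. If $f(x)<0$, then (7) gives $q(x)\ge f'(x)/f(x)$. In both cases $f'(x)-q(x)f(x)\ge0$. This also holds where $f=f'=0$, and the remaining zeros of $f$ are isolated. The locally Lipschitz function $f/h$ therefore has derivative $(f'-qf)/h\ge0$ almost everywhere.

**(iv) implies (i).** Let $H$ be a primitive of $1/h$ on $\Omega$. Suppose that $V\ne W$ are admissible solutions. Exchanging them if needed, we have

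$$t=\max_j\big(H(W_j)-H(V_j)\big)>0.$$

No DGU attains this maximum.

The map $\Phi(v)=H^{-1}(H(v)+t)$ is defined on a nonempty interval $(\underline\omega,\omega_t)$. If $\omega_t<\overline\omega$, then $\Phi(v)\to\overline\omega$ as $v\uparrow\omega_t$. The function $\eta=\log(h\circ H^{-1})$ has the nonincreasing right derivative $h'_+\circ H^{-1}$, so it is concave. Consequently

$$\Phi'(v)=\frac{h(\Phi(v))}{h(v)}=\exp\big(\eta(H(v)+t)-\eta(H(v))\big)$$

is nonincreasing, and $\Phi$ is concave.

Let $i$ attain the maximum, and let $\Lambda$ be the tangent to $\Phi$ at $V_i$. Its slope is $\alpha=h(W_i)/h(V_i)>0$. If $V_j<\omega_t$, then $W_j\le\Phi(V_j)\le\Lambda(V_j)$. If $V_j\ge\omega_t$, then $W_j<\overline\omega\le\Lambda(\omega_t)\le\Lambda(V_j)$. Thus $W_j\le\Lambda(V_j)$ for all $j$, with equality only if $j$ also attains the maximum.

Since $W_i>V_i$ and $f_i/h$ is nondecreasing, the left side of (4) is nonnegative. Every term on its right side must then vanish, so all neighbors of $i$ attain the maximum. By connectivity some DGU attains it, a contradiction.

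**(iv) implies (ii).** Take $h_j=h(V_j)$ in (5). By concavity and (2),

$$k_i\ge f_i'(V_i)h(V_i)-h'_+(V_i)\sum_jg_{ij}(V_j-V_i)=f_i'(V_i)h(V_i)-h'_+(V_i)f_i(V_i).$$

The last expression is $h(V_i)^2$ times the right derivative of $f_i/h$, so $k_i\ge0$. Hence (5) is nonnegative. It vanishes only if $y$ is constant, which forces $y=0$.

**If (iii) fails, so do (i) and (ii).** We first build a network with one DGU and with loads in one or two classes, each class carrying one model. For voltages constant on classes, (2) will reduce to a system $\hat F(z)=0$ with one equation per class. This system will have an admissible zero $z^o$ such that

$$\hat F'(z^o)\text{ is nonsingular, and }\hat F'(z^o)x<0\text{ for some }x>0. \tag{9}$$

Let $(u,\sigma)$ and $(v,\tau)$ violate (6). They cannot both come from DGUs.

Suppose $\tau=+\infty$, and let $f$ be the curve of the sink. Then $1+d\sigma\le0$, and raising $v$ slightly within $D_0$ makes this strict. Join one such load to a DGU at voltage $v$ by the conductance $f(u)/d$. Then $z^o=u$ is a zero, and $\hat F'(u)=f(u)(1+d\sigma)/d<0$. The case $\sigma=+\infty$ is symmetric.

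Suppose both slopes are finite, with curves $f$ for the sink and $\tilde f$ for the source. Failure of (6) means that

$$M=\begin{bmatrix}1+d\sigma&-1\\-1&1+d\tau\end{bmatrix}$$

has a negative eigenvalue. Its smallest eigenvalue has an eigenvector $x>0$, so $Mx<0$. Choose $e\in D_0\setminus\{u\}$ with $1+(e-u)\sigma\ne0$, and set $\gamma=|\tilde f(v)|/d$.

Take $m_1$ copies of $f$ and $m_2$ copies of $\tilde f$, and let $\rho=m_2/m_1$. Join each copy of $f$ to each copy of $\tilde f$ by the conductance $\gamma/m_1$. Join each copy of $f$ to a DGU at voltage $e$ by the conductance $g_0=(f(u)-\rho\gamma d)/(e-u)$. Then

$$\hat F(z)=\begin{bmatrix}f(z_1)+\rho\gamma(z_1-z_2)+g_0(z_1-e)\\ \tilde f(z_2)+\gamma(z_2-z_1)\end{bmatrix}$$

vanishes at $z^o=(u,v)$.

As $\rho\to\rho_0=f(u)/(\gamma d)$, the matrix $\hat F'(z^o)$ tends to $\operatorname{diag}(\rho_0\gamma,\gamma)M$. Also, $g_0>0$ on one side of $\rho_0$. The determinant

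$$\det\hat F'(z^o)=\big(f'(u)+\rho\gamma+g_0\big)\gamma(1+d\tau)-\rho\gamma^2$$

is affine in $\rho$ and not identically zero. Indeed, it equals $-\rho\gamma^2$ if $1+d\tau=0$, and otherwise it is nonzero at $\rho=0$ by the choice of $e$. A suitable rational $\rho$ near $\rho_0$ therefore gives $g_0>0$ and (9).

In every case, extending $x$ constantly over each class gives $x^T\mathcal Jx<0$, so (ii) fails.

To refute (i), let $\xi=-\hat F'(z^o)x>0$. By the inverse function theorem, for small $\varepsilon>0$ there are points $z^\pm=z^o\pm\varepsilon x+o(\varepsilon)$ within the voltage ranges such that $\hat F(z^\pm)=\mp\varepsilon\xi$ and $z^+>z^-$. Take two copies of the network sharing the DGU. Join each load of class $s$ to its twin by the conductance $\varepsilon\xi_s/(z_s^+-z_s^-)>0$. If one copy is at $z^+$ and the other at $z^-$, the new line currents cancel the residuals $\mp\varepsilon\xi_s$. Hence $(z^+,z^-)$ and $(z^-,z^+)$ are distinct admissible solutions. ∎

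**Remark 3.1 (Optimality among local tests).** For given $D_0$, a test applied to each load separately defines a catalogue, namely the models it accepts. If the test guarantees uniqueness in all networks, Theorem 3.1 shows that it implies (iv) for a single $h$. The choice $h\equiv1$ and $D_i=(V_i^{\min}-\varepsilon,\infty)$, with $\varepsilon$ small, recovers [1, Theorem 4.1] for any signs of $\bar I_i$ and $\bar P_i$.

## 4 Voltage uniqueness for ZIP loads

The conclusion of [1, Theorem 4.1] is stronger than uniqueness between the limits, since the competing solution need not respect the upper ones. We now characterize this stronger property.

A *ZIP catalogue* is a set of curves (3), defined for all $v>0$, each with its own limits $[a,b]$, together with DGU limits $[a_0,b_0]$. A solution is *feasible* if every voltage lies within its closed limits. Voltages are in per unit.

**Assumption 4.1.** *All limits, including those of the DGUs, satisfy $0<a<1<b<\infty$. Every model has $Y\ge0$, and $\bar I\ge0$ whenever $\bar P>0$.*

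The assumption covers consumers, MPPT units, buses combining the two, and constant-current sources. We say that a DCmG has *property (U)* if every feasible solution $V^*$ is the only solution with DGU voltages $V_G^*$ and $V_i\ge a_i$ for all $i\in\mathcal L$.

### 4.1 The exact condition

**Theorem 4.1 (Exact uniqueness condition for ZIP loads).** *Let a ZIP catalogue satisfy Assumption 4.1. Every DCmG built from it has property (U) if and only if there is $\theta\in[0,1/b_0]$ such that every model satisfies*

$$(1-2\theta v)\,\bar P\le v^2\,(Y+\theta\bar I)\qquad\text{for all }v\in[a,b]. \tag{10}$$

*If such a $\theta$ exists, each feasible solution $V^*$ satisfies $V^*\ge W$ for every solution $W$. If none exists, some DCmG with one DGU and at most two different load models has two solutions strictly within all limits.*

*Proof.* For a given model and $\theta$, put

$$K(v)=(1-\theta v)f'(v)+\theta f(v)=Y+\theta\bar I-(1-2\theta v)\bar P/v^2.$$

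Then (10) reads $K\ge0$ on $[a,b]$, and $K'(v)=2(1-\theta v)\bar P/v^3$. By Assumption 4.1, $f$ is positive if $\bar P>0$ and nondecreasing if $\bar P\le0$.

**Sufficiency.** Let $V^*$ be feasible. We first show that $\theta V_j^*\le1$ for all $j$. Otherwise, since $1/\theta\ge b_0$, Lemma 2.1(a) gives a load with $V_i^*>1/\theta$ and $f_i(V_i^*)<0$. Its curve is nondecreasing and $1/\theta\in[a_i,b_i]$. Hence $K_i(1/\theta)=\theta f_i(1/\theta)<0$, contradicting (10).

For $w\ge1$, define

$$\mu=\frac{w-1}{w(1-\theta)},\qquad \alpha=\max\{0,\,1-\theta\mu\},\qquad \Lambda_w(v)=w+\alpha(v-1). \tag{11}$$

These maps depend continuously on $w$, and $\Lambda_1$ is the identity. For $w>1$, Lemma A.1 gives

$$\Lambda_w(V_j^*)>V_j^*\ \text{ at every node},\qquad f_i(\Lambda_w(V_i^*))\ge\alpha f_i(V_i^*)\ \text{ at every load}. \tag{12}$$

Let $W$ be any solution. Since $\Lambda_w(v)\ge w-1$ for $v>0$, there is a smallest $w\ge1$ with $W_j\le\Lambda_w(V_j^*)$ for all $j$. Suppose $w>1$. Then equality holds at some node $i$, and $i$ is not a DGU by the first part of (12). By (4) and the second part of (12), equality holds at all neighbors of $i$. It thus spreads to a DGU, a contradiction.

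Therefore $w=1$ and $W\le V^*$. If also $W_i\ge a_i$ at all loads, then $W$ is feasible. Exchanging the two solutions gives $W=V^*$.

**Necessity.** Apply Theorem 3.1 to the catalogue with the open ranges $(a,b)$ and $(a_0,b_0)$. If (iii) fails, we obtain the DCmG described in the statement, and it lacks property (U). It remains to construct $\theta$ when (iii) holds.

Consider all models $f$ and points $u\in(a,1)$ with $f'(u)<0$. For these, $\bar P>0$ and $f(u)>0$, so they define sinks. The attached function $\ell(y)$ is a positive multiple of $1-\theta_{f,u}\,y$, where

$$\theta_{f,u}=\frac{-f'(u)}{f(u)-uf'(u)}>0.$$

Applying (7) to DGU sources with $v\uparrow b_0$ gives $\theta_{f,u}\le1/b_0$. Let $\Theta$ consist of $0$ and all the numbers $\theta_{f,u}$, and take $\theta=\sup\Theta$. We verify (10) for each model.

Let $\bar P>0$ and $u\in(a,1)$. If $f'(u)\ge0$, both terms defining $K(u)$ are nonnegative. Otherwise $K(u)=(\theta-\theta_{f,u})(f(u)-uf'(u))\ge0$. By continuity, $K(a)\ge0$. The function $K$ is nondecreasing while $\theta v\le1$, and (10) is trivial when $\theta v\ge1/2$. So (10) holds.

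Let $\bar P\le0$. The minimum of $K$ on $[a,b]$ is attained at $\hat v=\min\{b,1/\theta\}>1$, so it suffices to prove $K(v)\ge0$ for $v\in(1,\hat v)$. This is clear if $f(v)\ge0$. If $f(v)<0$, then $v$ is a source voltage above all the sinks just considered, and (7) gives

$$(1-\vartheta v)f'(v)+\vartheta f(v)\ge0$$

for all nonzero $\vartheta\in\Theta$. The same holds for $\vartheta=0$, because $f'\ge0$. Passing to the supremum gives $K(v)\ge0$. ∎

For the devices considered in [1], the parameter $\theta$ can be eliminated.

**Corollary 4.1 (Consumers and MPPT units).** *Let a finite catalogue satisfying Assumption 4.1 consist of consumers and MPPT units. Put $c=b_0$ if there is no MPPT unit. Otherwise put $c=\max\{b_0,2b_{PV}\}$, where $b_{PV}$ is the largest upper limit of an MPPT unit. Every DCmG built from the catalogue has property (U) if and only if every consumer satisfies*

$$(c-2a)\,\bar P\le a^2\,(cY+\bar I). \tag{13}$$

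*Proof.* For an MPPT unit, (10) is equivalent to $\theta\le1/(2b)$. The available values of $\theta$ thus form the interval $[0,1/c]$. For a consumer, (10) becomes weaker as $\theta$ or $v$ increases. It is therefore necessary and sufficient to test $\theta=1/c$ and $v=a$. ∎

For pure constant-power consumers and no MPPT units, (13) becomes $a\ge b_0/2$, the half-voltage rule familiar from the two-bus nose curve. At the other extreme, a pure constant-current source in the catalogue forces $\theta=0$ in (10). In that case (1) is optimal up to its strictness.

**Remark 4.1 (Condition (10) and stability).** By Theorems 3.1 and 4.1, condition (10) gives $\mathcal J\succ0$ at every solution strictly within the limits. This is long-term voltage stability in the sense of [5]. In [1], condition (1) also supports the stability of the primary control loop. We make no such claim for (10): converter and line dynamics need a separate certificate, as in [8, 9, 10].

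### 4.2 Fixed lists of loads

Suppose now that each load of a given list is used exactly once, while the lines and the number of DGUs remain free. Condition (10) is still sufficient.

If all loads are nonzero consumers, (13) also remains necessary. Let load $i$ violate it. Connect each load directly to one DGU at $b_0$, choosing the conductances so that load $i$ is at $a_i$ and the others are at $1$. The Jacobian is diagonal, and with $\theta=1/b_0$ its $i$th entry is $b_0K_i(a_i)/(b_0-a_i)<0$. Lemma A.2(a) then gives a second, higher solution.

A single MPPT unit changes the situation.

**Proposition 4.1 (Hardness without repetition).** *Given a list of ZIP loads with rational parameters, it is coNP-hard to decide whether every DCmG whose loads are exactly those of the list has property (U). This holds even if all limits are $[0.9,1.1]$ and the list consists of one MPPT unit and consumers with $\bar I=0$.*

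*Proof.* See Appendix A.1. ∎

## 5 Numerical Results

All values in this section follow from the formulas above and can be checked by hand.

**Permitted demand:** Table 1 compares (1) and (13) when all nodes have the same limits. The ±10% band is the one used in the simulations of [1].

| Limits | Condition (1) | Exact, consumers only | Exact, with MPPT units |
|---|---|---|---|
| ±10% | $\bar P<0.81\,Y$ | no restriction | $\bar P\le4.455\,Y+2.025\,\bar I$ |
| ±5% | $\bar P<0.9025\,Y$ | no restriction | $\bar P\le9.47625\,Y+4.5125\,\bar I$ |

*Table 1: Per-unit conditions on each consumer.*

With MPPT units, the coefficient of $Y$ improves by the factor $b/(b-a)$, which is $5.5$ and $10.5$ in the two rows. Constant-current demand, which (1) ignores, gives further room. For example, the mix $(Y,\bar I,\bar P)=(0.3,0.3,0.4)$ used in [3] violates (1) in the ±10% band, where the bound is $0.243$. The exact bound is $1.944$.

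**Two solutions near the nominal voltage:** A catalogue containing a pure constant-power consumer and an MPPT unit violates (13), however narrow the band. As an example, take a 100 V network with three nodes. A DGU at 98.4 V is joined by a 0.25 S line to a load drawing 31 446.35 W. This load is joined by a 78 S line to an MPPT unit injecting 32 760 W. Table 2 lists two exact solutions of (2).

| Load voltage | PV voltage | PV current | DGU current | Load current |
|---|---|---|---|---|
| 95.8 V | 100 V | 327.6 A | +0.65 A | 328.25 A |
| 101 V | 105 V | 312 A | −0.65 A | 311.35 A |

*Table 2: Two solutions within ±5% for the same DGU voltage.*

The DGU supplies power in the first solution and absorbs it in the second. In particular, the half-voltage rule fails in the presence of MPPT units.

## 6 Conclusions

We characterized the catalogues of $C^1$ load curves for which every DCmG has at most one solution in given open voltage ranges. For ZIP loads under Assumption 4.1, we obtained the exact local condition for the uniqueness property of [1], with a closed form for consumers and MPPT units. For a fixed list of loads, an exact polynomial-time test would imply P = NP.

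Buses that combine constant-current injection with constant-power demand are covered by Theorem 3.1 but not by Theorem 4.1. Extending the latter to them is left for future work, as is the design of primary controllers that stabilize the whole class (10).

## A Appendix

**Lemma A.1.** *Let Assumption 4.1 and (10) hold with $\theta\in[0,1/b_0]$. Let $w>1$, and use the notation (11). If $v>0$ and $\theta v\le1$, then $\Lambda_w(v)>v$. If moreover $v\in[a,b]$ for a model $f$, then $f(\Lambda_w(v))\ge\alpha f(v)$.*

*Proof.* Suppose first that $\theta\mu\le1$, so that $\alpha=1-\theta\mu$. Put $\kappa=(w-1)^2/w>0$ and $z=z(v)=\mu(1-\theta v)\ge0$. Comparing slopes and values at $v=1$ shows that

$$\Lambda_w(v)=v+z+\kappa>v.$$

Let $E(v)=f(\Lambda_w(v))-\alpha f(v)$. Collecting the coefficients of $Y$, $\bar I$ and $\bar P$ gives

$$E(v)=\mu K(v)+\kappa Y+\bar P\,\frac{z(z+\kappa)-\kappa v}{v^2\Lambda_w(v)}.$$

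The numerator $z(z+\kappa)-\kappa v$ decreases in $v$ while $\theta v\le1$. It vanishes at $v=1$, where $z=(w-1)/w$ and $z+\kappa=w-1$. Hence $E(v)\ge0$ whenever $\bar P(1-v)\ge0$, and in particular $E(1)\ge0$. If instead $\bar P(1-v)<0$, then

$$E'(v)=\alpha\bar P\big(v^{-2}-\Lambda_w(v)^{-2}\big)$$

shows that $E(v)\ge E(1)\ge0$.

Suppose now that $\theta\mu>1$, so that $\alpha=0$ and $\Lambda_w\equiv w$. There is $\bar w\in(1,w)$ at which $\theta\mu=1$. The first case, applied to $\bar w$, gives $\bar w>v$ and $f(\bar w)\ge0$. Thus $w>v$, and $f(w)\ge0$ because $f$ is positive or nondecreasing. ∎

Part (a) of the next lemma is known for generic data [5], and part (b) for constant-power loads [7]. We include proofs in the form needed here.

**Lemma A.2.** *Let $V$ be a solution for ZIP loads with all $Y_i\ge0$.*

*(a) If $\mathcal J(V)$ has a negative eigenvalue, there is a solution $W\ge V$ with $W\ne V$.*

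*(b) If all $\bar I_i=0$ and $\mathcal J(V)\succ0$, then every solution $W$ satisfies $W\le V$.*

*Proof.* (a) The map $F$ is the gradient, with respect to $W_L$, of

$$\Psi(W)=\tfrac12\sum_{\{i,j\}}g_{ij}(W_i-W_j)^2+\sum_{i\in\mathcal L}\big(\tfrac12Y_iW_i^2+\bar I_iW_i+\bar P_i\log W_i\big).$$

Since $Y_{LL}\succ0$, $\Psi$ attains its minimum over $\{W_L\ge V_L\}$ at some $W$. A vector $x$ with $x^T\mathcal J(V)x<0$ can be taken nonnegative, because the off-diagonal entries of $\mathcal J$ are nonpositive. So $V$ is not a minimizer, and $W\ne V$. Minimality gives $F_i(W)\ge0$, with equality where $W_i>V_i$. Where $W_i=V_i$, (2) gives $F_i(W)\le F_i(V)=0$. Hence $F(W)=0$.

(b) Put $x_j=W_j^2/V_j-V_j$, which vanishes on $\mathcal G$. The function $(v,w)\mapsto w^2/v-v$ is convex for $v>0$. Its tangent inequality at $(V_i,W_i)$ and (2) give

$$\sum_jg_{ij}(x_j-x_i)\ge\frac{2W_i}{V_i}f_i(W_i)-\Big(1+\frac{W_i^2}{V_i^2}\Big)f_i(V_i)=f_i'(V_i)\,x_i,$$

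where the equality uses $\bar I_i=0$. Thus $\mathcal J(V)x_L\le0$. Since $\mathcal J(V)^{-1}$ is nonnegative, $x_L\le0$. ∎

### A.1 Proof of Proposition 4.1

We reduce from Subset Sum, which is NP-complete [13]: given positive integers $n_1,\dots,n_m$ and $T$, decide whether some subset of the $n_i$ has sum $T$. We measure voltages in tenths of a per unit, so that all limits are $[9,11]$.

Put $N=\sum_in_i$, $\varepsilon=1/(10N)$ and

$$\phi(v)=\frac{4-9\varepsilon}{234}\,v+\frac{9(22+9\varepsilon)}{26\,v}.$$

The list consists of the consumers $f_i=n_i\phi$ for $i=1,\dots,m$, and the MPPT unit $f_0(v)=-11T/v$.

We have $\phi(9)=1$ and $\phi'(9)=-(1+\varepsilon)/13$. On $[9,11]$, we also have $-0.1<\phi'<0$ and $(22-v)\phi''(v)>0.1$. The function $k(v)=(22-v)\phi'(v)+\phi(v)$ has derivative $(22-v)\phi''(v)$, so

$$k(9)=-\varepsilon,\qquad k(v)\ge1-\phi(v)-\varepsilon\quad\text{on }[9,11].$$

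At a feasible solution $V$, use (5) with $h_j=22-V_j\in[11,13]$. By (2), $k_i=h_if_i'(V_i)+f_i(V_i)$. Define $r_i=n_i-f_i(V_i)\ge0$ for $i\ge1$, and $r_0=|f_0(V_0)|-T\ge0$. Then

$$k_i=n_ik(V_i)\ge r_i-\varepsilon n_i\quad(i\ge1),\qquad k_0=\frac{22}{V_0}\,r_0\ge r_0. \tag{14}$$

**If a subset $S$ has sum $T$, then (U) fails.** Place a DGU and the MPPT unit at voltage $11$, joined by the conductance $g_0=\varepsilon T/10$. Place each consumer $i\in S$ at voltage $9$, joined to the MPPT unit by the conductance $n_i/2$. Place each other consumer at voltage $10$, joined to the DGU by the conductance $n_i\phi(10)$. This is a feasible solution.

Let $y=1$ on $S\cup\{0\}$ and $y=0$ elsewhere. Then (5) equals $121g_0-13\varepsilon T<0$. By Lemma A.2(a), (U) fails.

**If no subset has sum $T$, then (U) holds.** Take any DCmG with these loads and any feasible solution $V$. Line currents flow toward lower voltages, so they decompose into path flows. Each path starts at the MPPT unit or a DGU and ends at a consumer or a DGU.

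Let $n_it_i$ be the total path flow from the MPPT unit to consumer $i$. Let $\psi_i$ be the flow from DGUs to consumer $i$, and $\psi_0$ the flow from the MPPT unit to DGUs. Current balance gives

$$\psi_i+r_i=n_i(1-t_i),\qquad \sum_{i\ge1}n_it_i+\psi_0=T+r_0.$$

Hence $t_i\in[0,1]$ and $\psi_0+r_0\ge|T-\sum_in_it_i|$.

The conductance of a current-carrying line $e$ is its current divided by its voltage drop $\Delta V_e$. The drops along a path sum to at most $2$. If path $\pi$ carries the current $\iota_\pi$, the Cauchy–Schwarz inequality gives

$$\sum_{\{i,j\}}g_{ij}(y_i-y_j)^2\ge\sum_\pi\iota_\pi\sum_{e\in\pi}\frac{(\Delta y_e)^2}{\Delta V_e}\ge\frac12\sum_\pi\iota_\pi\big(y_{\mathrm{start}(\pi)}-y_{\mathrm{end}(\pi)}\big)^2.$$

Combining this with (5), (14) and $h_ih_j\ge121$, we obtain

$$x^T\mathcal J(V)x\ge11B-13\varepsilon\sum_{i\ge1}n_iy_i^2,$$

where

$$B=\sum_{i\ge1}n_i\big(t_i(y_i-y_0)^2+(1-t_i)y_i^2\big)+\Big|T-\sum_{i\ge1}n_it_i\Big|\,y_0^2.$$

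Completing squares gives

$$B=\sum_{i\ge1}n_i(y_i-t_iy_0)^2+\beta y_0^2,\qquad \beta=\sum_{i\ge1}n_it_i(1-t_i)+\Big|T-\sum_{i\ge1}n_it_i\Big|.$$

Round each $t_i$ to the nearest $\hat t_i\in\{0,1\}$. Since $|t_i-\hat t_i|\le2t_i(1-t_i)$ and no subset has sum $T$,

$$1\le\Big|T-\sum_{i\ge1}n_i\hat t_i\Big|\le2\beta.$$

Thus $B>0$ for $y\ne0$, and

$$\sum_{i\ge1}n_iy_i^2\le2\sum_{i\ge1}n_i(y_i-t_iy_0)^2+2Ny_0^2\le4NB.$$

It follows that $x^T\mathcal J(V)x\ge(11-5.2)B>0$ for $x\ne0$. So $\mathcal J\succ0$ at every feasible solution.

By Lemma A.2(b), a feasible $V^*$ dominates every solution $W$. If $W$ respects the lower limits, it is feasible too and dominates $V^*$ in turn. Hence (U) holds.

The construction takes polynomial time, and (U) holds in all networks exactly when the Subset Sum instance has no solution. ∎
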